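# Additive Off-Policy Evaluation without Sparsity: Minimax Rates When Every Feature May Be Active

Claude

*Autonomous unpublished manuscript*

*Abstract:* We show that an additive Q-function need not be sparse for a policy to be evaluated in high dimensions. Suppose that rewards are bounded and that the Q-function is a sum of $d$ univariate $\nu$-smooth functions, all of which may be nonzero. Under density and mixing conditions, a sequence of linear programs estimates the policy value from $N=nT$ transitions with error $N^{-\nu/(2\nu+2)}+\sqrt{\log d/N}$, up to a factor logarithmic in $N$. A single trajectory suffices. The guarantee holds for every discount factor, without an eigenvalue condition, Bellman completeness, or a bound on the occupancy ratio.

For $d\ge N$, we prove a lower bound that matches up to $N^{o(1)}$. If the components are piecewise monotone instead of smooth, the same estimator attains the nearly optimal rate $\sqrt{\log d/N}$, again up to a logarithm.

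*Key words and phrases:* Additive model, Balancing weights, High-dimensional data, Minimax rate, Off-policy evaluation.

## 1. INTRODUCTION

Off-policy evaluation (OPE) uses trajectories collected under one policy to estimate the discounted reward of another. When each state records more features than there are observed transitions, a model is needed. Additive models for the Q-function are a natural choice because they let each feature have its own nonlinear effect.

Existing guarantees combine such models with further structure. Shi et al. (2022) and Chen and Qi (2022) analyzed sieve estimators in fixed dimension, and Hao et al. (2021) treated sparse linear Markov decision processes (MDPs). For linear Q-functions, Amortila et al. (2026) expressed the error through a coverage parameter of the feature dynamics. Xie and Jiang (2021) required only a realizable value class, together with a bound on the joint transition density. Most relevant here, Zhao, Shi, Qi and Wang (2026) studied additive Q-functions with $d_0$ active features, given $n$ trajectories of length $T$. Write $N=nT$ and $m=\lfloor\nu\rfloor\ge3$. Under a restricted eigenvalue condition and $d_0=o(N^{1/(4m-2)})$, they bounded the error of the integrated value by

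$$
d_0\,N^{-(m-1)/(2m-1)}\log(N\vee d). \tag{1}
$$

In this work, we ask what happens to their model when every feature is active. The squared-error rate $dN^{-2\nu/(2\nu+1)}$ of dense additive regression (see, e.g., Ferrere et al., 2026) suggests that nothing can be learned when $d\gg N$. However, bounded rewards make the Q-function bounded, and the components of a bounded additive function have summable sup-norms. Raskutti et al. (2012) observed that global boundedness can improve rates in additive regression. Yuan and Zhou (2016) and Tan and Zhang (2019) studied weakly sparse additive classes that restrict a sum of smoothness norms. No such sum is controlled here.

We make three contributions. First, we construct a polynomial-time estimator whose error is, up to a logarithm,

$$
\sqrt{\frac{\log(dN)+\min\{d_0^{1/\nu},\,N^{1/(\nu+1)}\}}{N}}.
$$

This is of smaller order than (1) for every $d_0$, and it remains valid when $d_0=d$. Second, we show that its exponent is minimax optimal for dense models with $d\ge N$. The exponent $\nu/(2\nu+2)$ is the one for recovering a $\nu$-smooth function of two variables. Third, we show that additivity provides bounded evaluation weights even when the true occupancy ratio has variance exponential in $d$.

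Our estimator is a constrained version of the recursive moment matching of Li and Jiang (2026), which extends balancing weights (Athey et al., 2018; Hirshberg and Wager, 2021) to MDPs. Their bound involves the realized imbalance and the size of the weights, which may grow geometrically along the recursion. We prove that both can be controlled in the additive model. The proof uses entropy and product measures, as do Boyen and Koller (1998) for approximate filtering. It is also related to the entropy contraction of van der Laan and Kallus (2026), who assume a model for the occupancy ratio. Our lower bound exploits an unknown state density. Kong and Valiant (2018) found a related obstruction to estimating explained variance in Gaussian regression with unknown covariance.

Section 2 gives the model and Section 3 the estimator. Section 4 states the upper and lower bounds. Longer proofs are in the appendices.

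## 2. PRELIMINARIES

### 2.1 Off-policy Evaluation

Let $\mathcal Z=[0,1]^d\times\mathcal A$, with $\mathcal A$ finite. We observe $n$ independent copies of $\{(X_t,A_t,R_t,X_{t+1}):0\le t<T\}$. Actions follow an unknown behavior policy $b(\cdot\mid X_t)$. Given the past and $Z_t=(X_t,A_t)$, the pair $(R_t,X_{t+1})$ is drawn from an unknown kernel that depends only on $Z_t$. Rewards satisfy $|R_t|\le1$ and have conditional mean $r(Z_t)$.

Fix a target policy $\pi$ and $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. Define

$$
f^\pi(x)=\sum_a\pi(a\mid x)f(x,a),\qquad Pf(z)=\mathbb E\{f^\pi(X_{t+1})\mid Z_t=z\}.
$$

The Q-function is the bounded solution of $Q=r+\gamma PQ$, and $|Q|\le H$. The value function is $V(x)=\sum_a\pi(a\mid x)Q(x,a)$. For a known reference distribution $\mathbb G$, we estimate

$$
v=\int V\,d\mathbb G=\int Q\,d\zeta,\qquad \zeta=\mathbb G\otimes\pi .
$$

### 2.2 Q-function Modeling without a Sparsity Constraint

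**Assumption 1 (Additive Q-function).** For all $(x,a)\in\mathcal Z$,

$$
Q(x,a)=\alpha_a+\sum_{j=1}^dq_{j,a}(x_j),\qquad \int_0^1q_{j,a}=0 .
$$

**Proposition 1.** *Under Assumption 1, $|\alpha_a|\le H$ and $\sum_j\|q_{j,a}\|_\infty\le2H$ for each $a$.*

*Proof.* The intercept is the average of $Q(\cdot,a)$. A centered function has sup-norm at most its oscillation $\sup-\inf$. The coordinates vary freely, so the oscillations of the components add up to that of $Q(\cdot,a)$, which is at most $2H$. ∎

### 2.3 Notation

Let $\xi$ be the uniform probability measure on $\mathcal Z$. Write $\omega(f)=\int f\,d\omega$ and $\|\omega\|_{\mathcal G}=\sup_{g\in\mathcal G}|\omega(g)|$. A function on $\mathcal Z$ is *additive* if it is additive in $x$ for each $a$. Let $d_0\in[1,d]$ bound the number of active features. We assume $N\ge3$ and set $\ell=\log(dN)$ and $\rho=\sqrt\gamma$.

Constants in $\lesssim$ depend only on $\gamma$, $|\mathcal A|$ and the parameters $\nu,c,K,p$ introduced below. They never depend on $n$, $T$, $d$ or $d_0$.

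## 3. MARGINAL BALANCING FOR OFF-POLICY EVALUATION

### 3.1 Assumptions for Function Approximation and Sampling

**Assumption 2 (Function class).** For some $c\ge1$, one of the following holds.

(a) For some $\nu\ge1$, every $q_{j,a}$ has a derivative of order $\lceil\nu\rceil-1$ that is Hölder continuous with exponent $\nu-\lceil\nu\rceil+1$ and constant $c$.

(b) For every $q_{j,a}$, the interval $[0,1]$ splits into at most $c$ intervals on which $q_{j,a}$ is monotone.

**Assumption 3 (Densities).** For a known $K\ge2$:

(i) every $Z_t$ has $\xi$-density in $[1/K,K]$, and $\mathbb G$ has density at most $K$;

(ii) given $Z_t=z$, each single coordinate of $X_{t+1}$ has density at most $K$, for every $z$.

**Assumption 4 (Mixing).** For all $t\ge0$ and $k\ge1$,

$$
\mathbb E\|\mathcal L(X_{t+k}\mid X_t)-\mathcal L(X_{t+k})\|_{\rm TV}\le Ke^{-k/K}.
$$

Zhao et al. (2026) also assume exponential mixing, and they bound the initial and invariant densities above and below. Such bounds are strong in high dimensions. They pass to every $X_t$, because a Markov kernel preserves inequalities between measures. We add to their conditions that $b$ is bounded away from zero, which gives (i), and the coordinatewise bound (ii). We drop their sparsity and eigenvalue conditions.

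**Remark 1 (Coverage interpretation of Assumption 3).** Let $\mathcal A=\{0,1\}$ label the two halves of $[0,1]$. With probability $\delta$, draw the next state $X'$ uniformly. Otherwise draw $X'_1$ uniformly from the half labeled by the action, and each $X'_{j+1}$ independently and uniformly from the half containing $X_j$. Let $b$ be a fair coin, let $\pi$ always choose action 1, and let $X_0$ and $\mathbb G$ be uniform. Assumptions 3 and 4 hold with $K=\max(2,1/\delta)$. Any additive $f$ with $|f|\le1/2$ is the Q-function for the reward $f-\gamma Pf$.

The subcube on which all labels equal 1 has volume $2^{-d}$ and discounted occupancy at least $(1-\gamma)\{\gamma(1-\delta)\}^d$. The occupancy ratio therefore has second moment at least $(1-\gamma)^2\{2\gamma^2(1-\delta)^2\}^d$. Also, $f=\mathbb I(a=1)$ gives $\mathbb Ef^2-\gamma^2\mathbb E(Pf)^2=1/2-\gamma^2$. So the restricted eigenvalue condition of Zhao et al. (2026) fails when $\gamma^2\ge1/2$.

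### 3.2 Bounded Weights for Additive Functions

One step of the target policy can multiply a density bound by a constant. An additive function sees only one-dimensional marginals, so we may replace the new measure by any other with the same marginals. After mixing with $\xi$, this freedom recovers the lost constant.

**Proposition 2.** *Under Assumption 3, there is $M\ge|\mathcal A|K^2$, depending only on $(\gamma,K,|\mathcal A|)$, with the following property. For every probability measure $\omega\le MK\xi$, there is a probability measure $\omega^+\le(M/K)\xi$ such that*

$$
\omega^+(f)=\rho\,\omega(Pf)+(1-\rho)\xi(f)\quad\text{for all bounded additive }f. \tag{2}
$$

Start from $\omega_0\in\{\zeta,\xi\}$ and iterate $\omega_{k+1}=\omega_k^+$. Since $\gamma=\rho^2$, equation (2) telescopes to

$$
\sum_{k\ge0}\rho^k\omega_k(f-\gamma Pf)=\omega_0(f)+\rho\,\xi(f).
$$

Subtract $\rho/(1+\rho)$ times the identity for $\xi$ from the identity for $\zeta$. This gives a function $W$, bounded independently of $d$, with $\xi\{W(f-\gamma Pf)\}=\zeta(f)$ for all bounded additive $f$. In particular, $v=\xi(Wr)$. Our estimator is a sample version of this construction.

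### 3.3 Estimation in High Dimensions

*Test functions.* Fix a spline degree $p\ge1$, with $p+1\ge\nu$ under Assumption 2(a). For each power of two $L\le N$, let $B_{L,1},\dots,B_{L,L+p}$ be the B-splines of degree $p$ on $L$ equal intervals. They are nonnegative and sum to one. With $\lambda_L=\sqrt{\ell/(L+\ell)}$, define the groups

$$
\mathcal F_{j,L}=\Big\{(x,a)\mapsto\lambda_L\sum_l\theta_{l,a}B_{L,l}(x_j):\ \|\theta\|_\infty\le1\Big\}.
$$

Add one group $\{\pm\mathbb I(x_j\ge i/N,\ a=a_0)\}$ for each $j$, each $a_0$ and each $0\le i<N$. Let $\mathcal F$ be the convex hull of all the groups. It is a symmetric polytope of additive functions bounded by one.

*Folds.* Put $\Delta=1+\lceil2K\log N\rceil$ and keep the transitions at times $0,\Delta,2\Delta,\dots$. Denote them by $(Z_i,R_i,X_i')$. Their number is

$$
N_0=n\lceil T/\Delta\rceil\ge N/\min(T,\Delta).
$$

Choose deterministic disjoint folds $I_0,\dots,I_{J-1}$ of sizes $m_k=\lfloor(1-\rho)\rho^kN_0\rfloor$, where $J$ is the first index with $m_J=0$.

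*Weights.* Given a starting measure $\tau_0$, do the following for $k=0,\dots,J-1$. Solve

$$
\min_w\Big\|\frac1{m_k}\sum_{i\in I_k}w_i\delta_{Z_i}-\tau_k\Big\|_{\mathcal F}
\quad\text{such that}\quad 0\le w_i\le M,\quad\sum_{i\in I_k}w_i=m_k, \tag{3}
$$

breaking ties by a fixed measurable rule. Then set

$$
\widehat\omega_k=\frac1{m_k}\sum_{i\in I_k}w_i\delta_{Z_i},\qquad
\widehat\omega_k'(f)=\frac1{m_k}\sum_{i\in I_k}w_if^\pi(X_i'),\qquad
\widehat r_k=\frac1{m_k}\sum_{i\in I_k}w_iR_i,
$$

and $\tau_{k+1}=\rho\,\widehat\omega_k'+(1-\rho)\xi$. Write $\widehat S(\tau_0)=\sum_{k<J}\rho^k\widehat r_k$. The estimator is

$$
\widehat v=\widehat S(\zeta)-\frac{\rho}{1+\rho}\widehat S(\xi),\quad\text{clipped to }[-H,H]. \tag{4}
$$

The objective in (3) is a maximum of $O(dN)$ weighted $\ell_1$-norms. Given the integrals of the basis functions under $\zeta$, computing $\widehat v$ takes $O(\log N)$ linear programs of polynomial size.

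## 4. FINITE-SAMPLE ERROR BOUNDS

### 4.1 Finite-sample Error Bound for the Policy Value

We first give an oracle inequality that does not require $Q$ to be additive.

**Theorem 1.** *Under Assumptions 3 and 4,*

$$
\mathbb E|\widehat v-v|\lesssim\inf_{B\ge1,\ f\in\mathcal F}\Big\{B\sqrt{\ell/N_0}+\xi(|Q-Bf|)\Big\}.
$$

Proposition 1 controls the right-hand side for additive $Q$.

**Theorem 2.** *Suppose Assumptions 1, 3 and 4 hold. Under Assumption 2(a),*

$$
\mathbb E|\widehat v-v|\lesssim\sqrt{\frac{\ell+\min\{d_0^{1/\nu},N_0^{1/(\nu+1)}\}}{N_0}}
\le N_0^{-\nu/(2\nu+2)}+\sqrt{\frac{\log(dN)}{N_0}} .
$$

*Under Assumption 2(b), $\mathbb E|\widehat v-v|\lesssim\sqrt{\log(dN)/N_0}$.*

The estimator uses neither $d_0$ nor $c$, and it needs only an upper bound on $\nu$. We have $N_0\asymp N$ for bounded $T$, and $N_0\gtrsim N/\log N$ in all cases, including $n=1$.

**Remark 2 (Dependence on the horizon).** These are rates for fixed $\gamma$. For fixed $K$ and $|\mathcal A|$, the proof of Proposition 2 gives $\log M=O\{H^3\log(eH)\}$, so our constants are exponential in a power of the horizon. If the joint transition density is at most $K$, then $M=|\mathcal A|K^2$ suffices, with $\omega^+=\rho\,\omega P+(1-\rho)\xi$.

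### 4.2 Minimax Lower Bounds

Let $\mathbb G$ be uniform and $\pi$ arbitrary. Let $\mathfrak R_{\rm a}$ denote $\inf_{\tilde v}\sup\mathbb E|\tilde v-v|$, where the infimum is over all estimators and the supremum is over models satisfying Assumptions 1, 2(a), 3 and 4. Define $\mathfrak R_{\rm b}$ in the same way with Assumption 2(b).

**Theorem 3.** *The following hold for all sufficiently large $N$ and every factorization $N=nT$.*

*(i) If $d\ge N$, then for a constant $C$,*

$$
\mathfrak R_{\rm a}\ge N^{-\nu/(2\nu+2)}\exp\{-C\sqrt{\log N\log\log N}\}.
$$

*(ii) If $d\ge N^2$, then $\min(\mathfrak R_{\rm a},\mathfrak R_{\rm b})\gtrsim\min\{1,\sqrt{\log d/N}\}$.*

Together, Theorems 2 and 3 determine the minimax exponent.

**Corollary 1.** *If $d\ge N$ and $\log d=N^{\beta+o(1)}$ with $\beta\in[0,1]$, then*

$$
\mathfrak R_{\rm a}=N^{-\min\{\nu/(2\nu+2),\ (1-\beta)/2\}+o(1)}.
$$

*If $d\ge N^2$, then $\mathfrak R_{\rm b}$ equals $\min\{1,\sqrt{\log d/N}\}$ up to a factor $O(\sqrt{\min(T,\log N)})$.*

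The exponent comes from $s$ components of height $1/s$. Smoothness lets each of them oscillate $s^{1/\nu}$ times, and their sum has standard deviation $s^{-1/2}$. The number of parameters reaches $N$ at $s=N^{\nu/(\nu+1)}$, where $s^{-1/2}=N^{-\nu/(2\nu+2)}$. The hard models have independent states and irrelevant actions. Thus neither the dynamics nor the change of policy worsens the exponent.

**Remark 3 (Where sparsity is needed).** The uniform bound on $V$ in Zhao et al. (2026) has no dense analogue. Take independent uniform states and rewards in $\{\pm1\}$, with mean either $0$ or $d^{-1}\sum_j(x_j-1/2)$. The Kullback–Leibler divergence between these models is $O(N/d)$, while their values $V(1,\dots,1)$ differ by $1/2$. When $d/N\to\infty$, no estimator of $V$ is uniformly consistent in sup-norm.

## Appendix A. Construction of Bounded Weights

**Lemma 1.** *Let $h\le U$ be a probability density on $[0,1]^d$ with one-dimensional marginals $h_j\le B$, and let $\theta\in(0,1)$. There is a probability density with marginals $1-\theta+\theta h_j$ that is bounded by $Be^t$, where*

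$$
t=\sqrt\theta\log U+\sqrt{\frac{(2+\log B)\log U}{1-\sqrt\theta}} .
$$

*Proof.* We sample from a product measure and stop tilting once its density becomes large. Each tilt is inflated by the inverse probability of not having stopped, a device known from online allocation (Alaei, 2014).

The case $U=1$ is trivial, so let $U>1$. Write $\mathrm{Ent}(g)=\int g\log g$. Superadditivity of relative entropy with respect to a product measure gives $\sum_j\mathrm{Ent}(h_j)\le\mathrm{Ent}(h)\le\log U$. Starting from $p_1=1$, define

$$
g_j=1+\frac\theta{p_j}(h_j-1),\qquad
p_{j+1}=\Pr\Big\{\max_{i\le j}\sum_{l\le i}\log g_l(Y_l)\le t\Big\},
$$

where the $Y_l\sim g_l$ are independent.

We claim that $p_j\ge\sqrt\theta$ for all $j$. Suppose this holds up to $j$. Then $g_1,\dots,g_j$ are densities with values in $[1-\sqrt\theta,B]$. Convexity gives $0\le\mathrm{Ent}(g_l)\le\sqrt\theta\,\mathrm{Ent}(h_l)$, so every partial sum has mean at most $\sqrt\theta\log U$. For $0<u\le B$,

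$$
u\log^2u\le(2+\log B)(u\log u-u+1).
$$

Indeed, with $u=e^y$, this follows from $e^{-y}-1+y\ge y^2/2$ for $y\le0$ and from $(2+y)e^{-y}\ge2-y$ for $y\ge0$. Hence $\sum_{l\le j}\operatorname{Var}\log g_l(Y_l)\le(2+\log B)\log U$. Kolmogorov's maximal inequality gives $1-p_{j+1}\le1-\sqrt\theta$, proving the claim.

Now draw the coordinates in order. Use $g_j$ if no earlier partial sum has exceeded $t$, and use the uniform density otherwise. Coordinate $j$ has density $p_jg_j+1-p_j=1-\theta+\theta h_j$. The joint density is the product of the $g_j$ up to and including the first crossing, if there is one. It is therefore at most $Be^t$. ∎

**Proof of Proposition 2.** By Assumption 3(i), $\omega\le MK^2\mathcal L(Z_0)$, and $X_1$ has density at most $K$. So the next state under $\omega$ has a density $g\le MK^3$. By Assumption 3(ii), the marginals of $g$ are at most $K$.

Let $\eta=(1-\rho)/(2|\mathcal A|)$. On action $a$, the measure $\rho\,\omega P+(1-\rho)\xi$ has Lebesgue density $\rho g\pi(a\mid\cdot)+2\eta$. Write $\rho g\pi(a\mid\cdot)+\eta=c_ah^a$, where $h^a$ is a probability density. Then $\eta\le c_a\le1-\eta$ and

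$$
\rho g\pi(a\mid\cdot)+2\eta=(c_a+\eta)(1-\theta_a+\theta_ah^a),\qquad
\theta_a=\frac{c_a}{c_a+\eta}\le\frac1{1+\eta}.
$$

Apply Lemma 1 with $U=(MK^3+1)/\eta$ and $B=(K+1)/\eta$, and replace $1-\theta_a+\theta_ah^a$ by the resulting density. Doing this for every $a$ gives a probability measure $\omega^+$ satisfying (2). Since $t$ increases with $\theta$, its $\xi$-density is at most

$$
|\mathcal A|\,B\,U^{1/\sqrt{1+\eta}}\exp\Big\{\sqrt{\frac{(2+\log B)\log U}{1-(1+\eta)^{-1/2}}}\Big\}.
$$

This is $o(M)$ as $M\to\infty$. Choose $M\ge|\mathcal A|K^2$ for which it is at most $M/K$. ∎

## Appendix B. Additional Technical Details

**Lemma 2.** *Let $u_1,\dots,u_m$ be linear functionals with $|u_i(f)|\le\|f\|_\infty$, and let $\epsilon_i$ be independent random signs. Then*

$$
\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_i\epsilon_iu_i(f)\Big|\lesssim\sqrt{\ell/m}.
$$

*Proof.* The supremum is a maximum over the $O(dN)$ groups. The image of $\mathcal F_{j,L}$ under $(u_i)_i$ lies in a ball of radius $\lambda_L\sqrt m$ within a subspace of dimension at most $|\mathcal A|(L+p)$. Projecting $\epsilon$ onto that subspace bounds the expected supremum over this group by $\lambda_L\sqrt{|\mathcal A|(L+p)/m}\lesssim\sqrt{\ell/m}$. For an indicator group the bound is $m^{-1/2}$.

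Changing one sign moves each group supremum by at most $2/m$. By the bounded differences inequality, each is sub-Gaussian about its mean with variance proxy $1/m$. Taking the maximum adds $O(\sqrt{\ell/m})$. ∎

For a probability measure $\mu$, let $\mathcal D(\mu)$ be the set of probability measures bounded by $M\mu$. Their moments form a zonoid trimmed region in the sense of Koshevoy and Mosler (1997).

**Lemma 3.** *Let $Z_1,\dots,Z_m$ be independent, with average law $\bar\mu$ and empirical law $\widehat\mu$. Let $\mathcal G$ be $\mathcal F$ or $P\mathcal F$. The Hausdorff distance $U(\mathcal G)$ between $\mathcal D(\bar\mu)$ and $\mathcal D(\widehat\mu)$ in $\|\cdot\|_{\mathcal G}$ satisfies $\mathbb EU(\mathcal G)\lesssim\sqrt{\ell/m}$.*

*Proof.* For $|g|\le1$, the formula for conditional value-at-risk (Rockafellar and Uryasev, 2002) reads

$$
h_\mu(g):=\sup_{\omega\in\mathcal D(\mu)}\omega(g)=\min_{|t|\le1}\big[t+M\mu\{(g-t)_+\}\big].
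$$

The set $\mathcal G$ is symmetric, convex, compact and finite-dimensional. For $\omega\in\mathcal D(\widehat\mu)$, the minimax theorem gives

$$
\inf_{\omega'\in\mathcal D(\bar\mu)}\|\omega-\omega'\|_{\mathcal G}
=\max_{g\in\mathcal G}\{\omega(g)-h_{\bar\mu}(g)\}
\le M\sup_{g\in\mathcal G,\,|t|\le1}\big|(\widehat\mu-\bar\mu)\{(g-t)_+\}\big|.
$$

The same bound holds with the two laws exchanged. By symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), its expectation is at most $4M\,\mathbb E\sup_{g,t}|m^{-1}\sum_i\epsilon_i\{g(Z_i)-t\}|$. The term in $t$ is $O(m^{-1/2})$, and Lemma 2 bounds the term in $g$. ∎

## Appendix C. Proofs of Results in Section 4

### C.1 Proof of Theorem 1

One retained transition ends $\Delta-1$ steps before the next begins. By the Markov property and Assumption 4, replacing them one at a time by independent copies changes their joint law by at most $NKe^{-(\Delta-1)/K}\le K/N$ in total variation. Since $|\widehat v-v|\le2H$, we may treat them as independent. Let $\bar\mu_k$ and $U_k$ be the quantities in Lemma 3 for fold $k$, so that $\xi/K\le\bar\mu_k\le K\xi$. Fix $\tau_0\in\{\zeta,\xi\}$.

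We first bound the imbalance $b_k=\|\widehat\omega_k-\tau_k\|_{\mathcal F}$. Since $\tau_0\le K|\mathcal A|\xi\le M\bar\mu_0$, we have $b_0\le U_0(\mathcal F)$.

For $k\ge1$, the distance from $\widehat\omega_{k-1}$ to $\mathcal D(\bar\mu_{k-1})$ in $\|\cdot\|_{P\mathcal F}$ is at most $U_{k-1}(P\mathcal F)$. Every $\omega\in\mathcal D(\bar\mu_{k-1})$ satisfies $\omega\le MK\xi$, so Proposition 2 provides $\omega^+\in\mathcal D(\bar\mu_k)$. In turn, $\omega^+$ is within $U_k(\mathcal F)$ of the feasible set of (3). By (2) and the triangle inequality,

$$
b_k\le\sup_{f\in\mathcal F}|\widehat\omega_{k-1}'(f)-\widehat\omega_{k-1}(Pf)|+U_{k-1}(P\mathcal F)+U_k(\mathcal F). \tag{5}
$$

The weights of a fold depend only on earlier folds and on that fold's $Z_i$. Conditionally on these, the pairs $(R_i,X_i')$ are independent draws from the true kernel. Conditional symmetrization and Lemma 2, with $u_i(f)=w_if^\pi(X_i')/M$, bound the first term of (5). Lemma 3 bounds the other two. Hence $\mathbb Eb_k\lesssim\sqrt{\ell/m_k}$ for all $k<J$.

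The same conditioning and the Bellman equation show that

$$
\varepsilon_k=\widehat r_k+\gamma\widehat\omega_k'(Q)-\widehat\omega_k(Q)
$$

is an average of independent, centered, bounded terms. So $\mathbb E|\varepsilon_k|\lesssim m_k^{-1/2}$.

Write $Q=Bf+e$. The bound $w_i\le M$ and Assumption 3(i) give $\mathbb E\{\tau_k(|e|)+\widehat\omega_k(|e|)\}\lesssim\xi(|e|)$. Thus $E_k=(\tau_k-\widehat\omega_k)(Q)-\varepsilon_k$ satisfies

$$
\mathbb E|E_k|\lesssim B\sqrt{\ell/m_k}+\xi(|e|).
$$

The definition of $\tau_{k+1}$ gives

$$
\tau_k(Q)=\widehat r_k+\rho\,\tau_{k+1}(Q)-\rho(1-\rho)\xi(Q)+E_k .
$$

Multiplying by $\rho^k$ and summing over $k<J$, we obtain

$$
|\widehat S(\tau_0)-\tau_0(Q)-\rho\,\xi(Q)|\le2H\rho^J+\sum_{k<J}\rho^k|E_k|.
$$

Here $\rho^J\lesssim1/N_0$. Also $m_k\ge(1-\rho)\rho^kN_0/2$ for $k<J$, so $\sum_k\rho^km_k^{-1/2}\lesssim N_0^{-1/2}$. Apply this to both starting measures and substitute in (4). The terms in $\xi(Q)$ cancel, and clipping cannot increase the error. ∎

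### C.2 Proof of Theorem 2

Suppose Assumption 2(a) holds. We use three standard properties of splines (de Boor, 2001, Chapters XI and XII). The spaces for dyadic $L$ are nested. The B-spline coefficients of a spline are bounded by a constant times its sup-norm. A function satisfying Assumption 2(a) is within $O(L^{-\nu})$ in sup-norm of the space with $L$ intervals.

Let $q_{j,a}^L$ be a best uniform approximation from that space, shifted to have integral zero. Put $h_j=\max_a\|q_{j,a}\|_\infty$. Zero is also a spline, so

$$
\|q_{j,a}-q_{j,a}^L\|_\infty\lesssim\min(h_j,L^{-\nu}),\qquad
\sum_j\min(h_j,L^{-\nu})\lesssim\min(1,d_0L^{-\nu}), \tag{6}
$$

where the second bound uses Proposition 1.

Let $L_1$ be the largest power of two at most $N_0^{1/(\nu+1)}$, and let $L_0$ be the largest at most $\min(L_1,\ell)$. Put $L_*=\min(L_1,d_0^{1/\nu})$. We approximate $Q$ by $\alpha_a+\sum_jq_{j,a}^{L_1}$, and expand over dyadic $L$:

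$$
q_{j,a}^{L_1}=q_{j,a}^{L_0}+\sum_{L_0<L\le L_1}(q_{j,a}^L-q_{j,a}^{L/2}).
$$

A spline $g(x_j,a)$ at resolution $L$ belongs to $C\lambda_L^{-1}\|g\|_\infty\mathcal F$. We have $\lambda_{L_0}^{-1}\le\sqrt2$, and $\lambda_L^{-1}\le\sqrt{2L/\ell}$ for $L_0<L\le L_1$. By (6) and Proposition 1, the approximation lies in $B\mathcal F$ with

$$
B\lesssim1+\sum_{L\le L_1}\sqrt{L/\ell}\,\min(1,d_0L^{-\nu})\lesssim1+\sqrt{L_*/\ell}.
$$

For each action, the components of the residual $e$ are centered and independent under the uniform law. By (6) and $\nu\ge1$,

$$
\xi(e^2)\lesssim L_1^{-\nu}\min(1,d_0L_1^{-\nu})=L_*^\nu L_1^{-2\nu}\le L_*L_1^{-\nu-1}\lesssim L_*/N_0 .
$$

Theorem 1 gives the first claim.

Under Assumption 2(b), $q_{j,a}$ has total variation at most $4ch_j$. Replace it by $q_{j,a}(i/N)$ on $[i/N,(i+1)/N)$. The $L^1$ error is at most $4ch_j/N$. The step function is a combination of threshold indicators whose absolute coefficients sum to at most $(4c+1)h_j$. Summing over $j$ and $a$ gives $B\lesssim1$ and $\xi(|e|)\lesssim1/N$, and Theorem 1 applies again. ∎

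### C.3 Proof of Theorem 3

In all models below, the states are independent with a common density $\mu\in[1/2,2]$, and the actions are uniform. Rewards lie in $\{\pm1\}$, are conditionally independent given the states, and have an additive mean $r(x)$ with $\int r\mu=0$. Then $Q(x,a)=r(x)$ and $v=\int r$. Assumptions 1, 3 and 4 hold.

The data can be generated from $2N$ independent pairs $(X,R)$. We use Le Cam's inequality. If $v=0$ under one prior, $v=v_1>0$ under another, and the two mixtures are within $1/2$ in total variation, then the minimax risk is at least $v_1/8$.

**Part (i).** We write $N$ for the number of pairs, which affects only constants. The state is divided into $k$ blocks. Each block is tilted so that its contribution to the reward cancels, in conditional mean, the contribution of the intercept and all earlier blocks. We show that every block hides the intercept further.

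*Parameters.* Let $w=\sqrt{\log N\log\log N}$ and

$$
L=\lceil(16Ne^w)^{1/(\nu+1)}\rceil,\quad s=\lceil L^\nu\rceil,\quad D=sL,\quad k=\lceil\log N/w\rceil,\quad\kappa=1/k,\quad\epsilon=N/D.
$$

Then $s\ge\sqrt D$, $16\epsilon\le e^{-w}$ and $(16\epsilon)^k\le1/N$. For large $N$, we also have $D\le N^2$ and $ks\le N\le d$.

Fix a smooth $\psi$ with compact support in $(0,1)$, such that $\psi(1-z)=-\psi(z)$ and $\int\psi^2=1$. Let $A=4\|\psi\|_\infty\sqrt{\log N}$. For $\sigma\in\{\pm1\}^{s\times L}$ and $z\in[0,1]^s$, define

$$
g_\sigma(z)=\frac1{\sqrt s}\sum_{j=1}^s\sum_{l=1}^L\sigma_{jl}\psi(Lz_j-l+1),\qquad
u_\sigma=\frac{g_\sigma\,\mathbb I(|g_\sigma|\le A)}{2A}.
$$

Under the uniform law, $g_\sigma$ is a normalized sum of independent, bounded, symmetric variables, and its distribution does not depend on $\sigma$. Hoeffding's inequality gives $\Pr(|g_\sigma|>A)\le2N^{-8}$. So $\int u_\sigma=0$, and $\vartheta=\int u_\sigma^2$ lies in $[1/(8A^2),1/(4A^2)]$ for large $N$.

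*Correlations.* Use primes for a second array $\sigma'$. Let $r_j=L^{-1}\sum_l\sigma_{jl}\sigma'_{jl}$, let $\bar r=s^{-1}\sum_jr_j$, and put $\varrho=|\bar r|+D^{-1/2}$. Expanding over coordinates gives $\int gg'=\bar r$ and

$$
\operatorname{Cov}(g^2,g'^2)=\frac4{s^2}\sum_{j<j'}r_jr_{j'}+O(1/s)=2\bar r^2+O(1/s).
$$

The eighth moment of $g$ is bounded, so truncation changes $g$ and $g^2$ by $O(N^{-2})$ in $L^2$. Reflecting each coordinate within its cell changes the signs of both $u$ and $u'$. Since $1/s\le D^{-1/2}$ and $A\to\infty$, for large $N$ we obtain

$$
\Big|\int uu'\Big|\le\varrho,\qquad|\operatorname{Cov}(u^2,u'^2)|\le\varrho,\qquad\int uu'^2=\int u^2u'=0. \tag{7}
$$

*The priors.* Draw $\sigma_1,\dots,\sigma_k$ independently and uniformly. Let $x^{(1)},\dots,x^{(k)}$ be disjoint blocks of $s$ coordinates, and write $u_i=u_{\sigma_i}(x^{(i)})$. Set

$$
y_0=1,\qquad y_i=\kappa\vartheta y_{i-1}+u_i,\qquad\mu=\prod_{i=1}^k(1-\kappa y_{i-1}u_i).
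$$

Since $|u_i|\le1/2$, we have $|y_i|\le1$ and $\mu\in[1/2,2]$. The $i$th factor is the conditional density of block $i$ given the earlier blocks. Under the null prior, $r=0$. Under the alternative,

$$
r(x)=\frac1{\sqrt s}\Big\{(\kappa\vartheta)^k+\sum_{i=1}^k(\kappa\vartheta)^{k-i}\frac{g_{\sigma_i}(x^{(i)})}{2A}\Big\}.
$$

This is $y_k/\sqrt s$ with the truncation removed. It is additive, and $|r|\le s^{-1/2}+\|\psi\|_\infty/A\le1$. Each component has Hölder constant $O\{L^\nu/(As)\}$, which is at most $c$ for large $N$.

Under $\mu$, both $u_i$ and $g_{\sigma_i}/(2A)$ have conditional mean $-\kappa\vartheta y_{i-1}$ given the earlier blocks. Hence $\int r\mu=s^{-1/2}\int y_k\mu=0$. The alternative has value

$$
v_1=s^{-1/2}(\kappa\vartheta)^k\ge N^{-\nu/(2\nu+2)}e^{-Cw}, \tag{8}
$$

because $k\log(8kA^2)=O(w)$.

*One block.* Fix $y,y'\in[-1,1]$. Let $\phi=1-\kappa yu$ and $y_+=\kappa\vartheta y+u$, and define $\phi'$ and $y_+'$ likewise. Then

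$$
\phi y_+=(1-\kappa^2\vartheta y^2)u-\kappa y(u^2-\vartheta),
$$

so (7) gives $|\int\phi\phi'y_+y_+'|\le2\varrho$. Using $e^{\lambda z}\le\cosh\lambda+z\sinh\lambda$ for $|z|\le1$, we get

$$
\int\phi\phi'e^{\lambda y_+y_+'}\le\exp\Big\{\frac{\lambda^2}2+\kappa^2yy'\int uu'+2|\lambda|\varrho\Big\}. \tag{9}
$$

Let $X_1,\dots,X_N$ be the observed states. For two sequences of sign arrays, put

$$
O_i=N^{-1/2}\sum_{t=1}^Ny_i(X_t)y_i'(X_t).
$$

Let $\Lambda_i$ and $\Lambda_i'$ be the corresponding conditional densities of block $i$ of all $N$ states. Integrals below are over that block, with earlier blocks fixed. Multiplying (9) over observations with $\lambda=\theta/\sqrt N$ gives

$$
\int\Lambda_i\Lambda_i'e^{\theta O_i}\le\exp\{\theta^2/2+\sqrt N\varrho\,(|O_{i-1}|+2|\theta|)\}.
$$

For independent uniform $\sigma_i$ and $\sigma_i'$, the overlap $\bar r$ is an average of $D$ independent signs. So for $z\ge0$,

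$$
\mathbb Ee^{z\varrho}\le2e^{z/\sqrt D+z^2/(2D)}\le4e^{z^2/D}.
$$

Since $\epsilon\le1/16$, it follows that

$$
\mathbb E_{\sigma_i,\sigma_i'}\int\Lambda_i\Lambda_i'e^{\theta O_i}\le4\exp(\theta^2+2\epsilon O_{i-1}^2).
$$

Averaging over a centered normal $\theta$ with variance $1/4$ yields

$$
\mathbb E_{\sigma_i,\sigma_i'}\int\Lambda_i\Lambda_i'e^{O_i^2/8}\le6e^{2\epsilon O_{i-1}^2}. \tag{10}
$$

*Iteration over blocks.* Let $\langle\cdot\rangle_i$ average over two independent draws from the posterior of $(\sigma_1,\dots,\sigma_i)$, given the first $i$ blocks of all states. Put $\Phi_i=\langle e^{O_i^2/8}\rangle_i$. Let $p_i$ be the predictive density of block $i$ given the earlier blocks. Bayes' formula gives

$$
p_i^2\Phi_i=\big\langle\mathbb E_{\sigma_i,\sigma_i'}\Lambda_i\Lambda_i'e^{O_i^2/8}\big\rangle_{i-1}.
$$

By (10) and Jensen's inequality, $\int p_i^2\Phi_i\le6\Phi_{i-1}^{16\epsilon}$. Since $\int p_i\log p_i\ge0$,

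$$
\int p_i\log\Phi_i\le\int p_i\log(p_i\Phi_i)\le\log\int p_i^2\Phi_i\le\log6+16\epsilon\log\Phi_{i-1}.
$$

The left side is the conditional expectation of $\log\Phi_i$ given the earlier blocks. Starting from $\log\Phi_0=N/8$, we conclude that

$$
\mathbb E\log\Phi_k\le2\log6+(16\epsilon)^kN/8\le4. \tag{11}
$$

*Rewards.* Replacing $r$ by $y_k/\sqrt s$ changes the alternative mixture by at most $4kN^{-7}$ in total variation, since the two agree unless a truncation occurs. Make this replacement. The states have the same law under both mixtures.

Put $a=\sqrt N/s\le\sqrt\epsilon$. Given the states, the $\chi^2$-divergence of the rewards from fair signs satisfies

$$
1+\chi^2=\Big\langle\prod_t\{1+y_k(X_t)y_k'(X_t)/s\}\Big\rangle_k\le\langle e^{aO_k}\rangle_k\le e^{2a}\Phi_k^a .
$$

The last step uses $z\le2+z^2/8$ and $a\le1$. By (11), the Kullback–Leibler divergence between the mixtures is at most $\mathbb E\log(1+\chi^2)\le6a$, which tends to zero. Pinsker's inequality and (8) prove part (i).

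**Part (ii).** We use a sparse prior of the type in Cai and Guo (2017). Let $s=\lceil\sqrt{8N/\log d}\rceil$. Take $s$ disjoint sets of $\lfloor d/s\rfloor$ coordinates, and form $S$ by choosing one coordinate uniformly from each. Define

$$
h=\frac1s\sum_{j\in S}(2x_j-1),\qquad\vartheta=\int h^2=\frac1{3s},\qquad\mu=1-\frac h2,\qquad r=\frac h2+\frac\vartheta4 .
$$

Then $\int r\mu=0$ and $v=1/(12s)$. The components are linear with slope at most one, so both parts of Assumption 2 hold. The null model has $\mu=1$ and $r=0$.

Relative to the null, one pair has likelihood ratio $\mu(1+Rr)$, and $2\mu r=(1-\vartheta/4)h-(h^2-\vartheta)/2$. For two draws of $S$, let $I=|S\cap S'|$. Then $\int hh'=I/(3s^2)$, and the odd mixed moments vanish. Conditioning on the shared coordinates gives $0\le\operatorname{Cov}(h^2,h'^2)\le3I^2/s^4$. Therefore

$$
\int\mu\mu'+\int\mu r\mu'r'\le1+I/s^2 .
$$

The variable $I$ is binomial with parameters $s$ and $1/\lfloor d/s\rfloor$. For large $N$ we have $s^2\le N\le d^{1/2}$ and $e^{2N/s^2}\le d^{1/4}$. So for $2N$ pairs,

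$$
1+\chi^2\le\mathbb Ee^{2NI/s^2}\le\exp\Big(\frac{s\,e^{2N/s^2}}{\lfloor d/s\rfloor}\Big)\le\exp(2d^{-1/4})\to1 .
$$

Le Cam's inequality gives a risk of at least $1/(96s)\gtrsim\min\{1,\sqrt{\log d/N}\}$. ∎
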